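# Generalized Canonical Correlation Analysis: The Limits of Efficient Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical correlation analysis (CCA) of two views reduces to a singular value decomposition, and generalized CCA (GCCA) of noiseless views reduces to subspace intersection. Beyond these cases the sum-of-correlations criterion is regarded as intractable, but the known proof needs an unbounded number of views. This paper treats a fixed number of views. It is shown that three views already rule out a polynomial-time approximation scheme unless P = NP, even when all canonical correlations are arbitrarily close to one. The best approximation ratio that can be guaranteed across all fixed numbers of views is then shown to be exactly $1/4$. For any fixed number of views, a randomized polynomial-time algorithm attains a fraction $1/4-\varepsilon$ of the optimal sum of correlations. Attaining $1/4+\varepsilon$ is NP-hard for a number of views that depends only on $\varepsilon$.

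**Index Terms:** Generalized Canonical Correlation Analysis, Sum of Correlations, Subspace Intersection, Multiview Learning, Hardness of Approximation, Semidefinite Relaxation.

## 1 Introduction

CCA [1] looks for maximally correlated components in two sets of features measured on the same entities. Its most direct extension to $N$ views maximizes the sum of all pairwise correlations (SUMCOR) [2], [3]. This criterion underlies large-scale multiview methods such as [4]. Sørensen, Kanatsoulis and Sidiropoulos [5] showed that in the noiseless case GCCA computes the intersection of the ranges of the views, and that additional views make the common subspace easier to identify. They also observed that practitioners often stop at two views because the multiview problem is harder to handle.

How much harder is only partly understood. SUMCOR is NP-hard [6], but the reduction spends one view on each Boolean variable. Applications usually have few views and many components; the retrieval experiment in [5] uses five views and seventy components. When both numbers are fixed, the problem can be solved to high accuracy in polynomial time [7], [8]. A semidefinite relaxation is exact under a low-noise model [9].

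Related problems with orthogonality constraints are better understood. Randomized rounding is analyzed in [10], [11], and in [12] for positive semidefinite objectives. The noncommutative Grothendieck problem has approximation threshold $1/2$ [13], [14], and hardness results for two-sided trace objectives appeared recently in [15], [16]. These lower bounds use objectives that can act on both the rows and the columns of the unknown matrix. In SUMCOR the data act on the rows alone.

To our knowledge, this leaves three questions open. First, is SUMCOR hard for any fixed number of views? Second, does hardness begin with the third view? Finally, what fraction of the optimal correlation can an efficient algorithm guarantee?

We answer the first two questions and find the sharp constant for the third. The number of components is part of the input throughout.

- For every $\varepsilon>0$ and every sufficiently large fixed $N$, the ratio $1/4+\varepsilon$ is NP-hard to attain (Theorem 4.4).
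- For three views there is no polynomial-time approximation scheme unless P = NP (Theorem 5.2).
- For every fixed $N$, the ratio $1/4-\varepsilon$ is attainable in randomized polynomial time (Theorem 7.2).

The constant has a simple origin. A large square Gaussian matrix with the Frobenius norm of an orthogonal matrix has twice its spectral norm. Halving it to make it feasible divides a quadratic objective by four. We show that efficient algorithms cannot avoid this loss. The proof does not use the Unique Games Conjecture.

**Notation:** Matrices are real unless stated otherwise, and $\mathbf I$ is the identity. The spectral, Frobenius and Schatten $r$-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. We write $\langle Y,Z\rangle=\operatorname{Tr}(Y^TZ)$ and $[k]=\{1,\dots,k\}$. A *contraction* is a matrix of spectral norm at most one.

## 2 GCCA problem formulation

The input consists of an integer $R$ and rational views $X^{(1)},\dots,X^{(N)}$, each with $I$ rows and rank at least $R$. The SUMCOR problem is

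$$
\max\ \sum_{n\ne n'}\big\langle X^{(n)}Q^{(n)},X^{(n')}Q^{(n')}\big\rangle
\quad\text{s.t.}\quad Q^{(n)T}X^{(n)T}X^{(n)}Q^{(n)}=\mathbf I_R .
\tag{1}
$$

Equivalently, one minimizes the residual

$$
\mathcal E=\sum_{n<n'}\big\|X^{(n)}Q^{(n)}-X^{(n')}Q^{(n')}\big\|_F^2,
\tag{2}
$$

which is $N(N-1)R$ minus the objective in (1). The minimum residual is zero exactly when the ranges of the views share an $R$-dimensional subspace.

Let the columns of $U_n$ be an orthonormal basis for the range of $X^{(n)}$. Define the *whitened matrix* $A$ by the blocks $A_{nn'}=U_n^TU_{n'}$ for $n\ne n'$ and $A_{nn}=0$. The singular values of $A_{nn'}$ are the canonical correlations of the two views. Problem (1) becomes

$$
\operatorname{OPT}(A)=\max_{Q_n^TQ_n=\mathbf I_R} f_A(Q),\qquad
f_A(Q)=\sum_{n,n'}\langle Q_n,A_{nn'}Q_{n'}\rangle .
\tag{3}
$$

We use (3) for any symmetric $A$ with zero diagonal blocks. Two properties will be needed.

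**Property 1: The blocks $Q_n$ may be allowed to be arbitrary contractions.** The objective is affine in each block. A linear function $\langle Q_n,Z\rangle$ is maximized over contractions by a polar factor of $Z$, which has orthonormal columns. One sweep of such updates therefore turns contractions into a feasible point without lowering $f_A$. In particular, $\operatorname{OPT}(A)\ge0$.

**Property 2: Every integer $A$ comes from data, up to scale.** Let the integer $\kappa>0$ bound the absolute row sums of $A$. For each pair of coordinates $a<b$, take $|A_{ab}|$ copies of the row $(e_a+\operatorname{sign}(A_{ab})e_b)^T$. For each $a$, add $\kappa-\sum_b|A_{ab}|$ copies of $e_a^T$. The resulting matrix has Gram matrix $\kappa\mathbf I+A$. Its column blocks are views with entries in $\{0,\pm1\}$ and whitened matrix $A/\kappa$.

## 3 A simultaneous orthogonalization approach for generalized CCA

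We first isolate the problem that makes GCCA hard. A *test system* is a list of rational $R\times R'$ matrices $W_1,\dots,W_q$ with

$$
\frac1q\sum_s W_s^TW_s=\mathbf I .
\tag{4}
$$

Call it *solvable* if some $T\in\mathbb R^{R'\times R}$ makes every $W_sT$ orthogonal. Such a $T$ has $\|T\|_F^2=R$. Call it *$\varepsilon$-obstructed* if, for all $T\in\mathbb R^{R'\times R}$,

$$
\max_s\|W_sT\|\le1\quad\Longrightarrow\quad \|T\|_F^2\le(1/4+\varepsilon)R .
\tag{5}
$$

To turn a test system into views, we use a projection minus a multiple of the identity. This device is familiar from scalar quadratic programming [17].

Fix $0<\varepsilon\le1/10$ and put $\Lambda=\lceil q/\varepsilon^3\rceil$. For $R\times R$ contractions $Z_1,\dots,Z_q$, define

$$
T=\frac1q\sum_sW_s^TZ_s,\qquad
e(Z)=\frac1q\sum_s\|Z_s-W_sT\|_F^2,\qquad
g(Z)=\|T\|_F^2-\Lambda e(Z).
$$

By (4) and Cauchy–Schwarz, $\|T\|\le1$. Also $e(Z)=\frac1q\sum_s\|Z_s\|_F^2-\|T\|_F^2$. Hence $g(Z)\ge-\Lambda R$, and

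$$
g(Z)=\sum_{s,s'}\langle Z_s,C_{ss'}Z_{s'}\rangle,\qquad
C_{ss'}=\frac{1+\Lambda}{q^2}W_sW_{s'}^T-\frac{\Lambda}{q}\,1_{\{s=s'\}}\mathbf I .
$$

If the system is solvable, the orthogonal matrices in a solution give $g=R$.

Suppose instead that it is $\varepsilon$-obstructed, and that $g(Z)\ge0$. Then $e(Z)\le R/\Lambda$. A unit right singular vector $v$ of $W_sT$ with singular value above $1+\varepsilon$ satisfies $\|(W_sT-Z_s)v\|\ge\varepsilon$. Over all $s$, there are thus at most $q\,e(Z)/\varepsilon^2\le\varepsilon R$ such singular values. Let $P$ project onto the orthogonal complement of the corresponding singular vectors. Applying (5) to $TP/(1+\varepsilon)$ gives

$$
g(Z)\le\|T\|_F^2\le(1/4+\varepsilon)(1+\varepsilon)^2R+\varepsilon R\le(1/4+3\varepsilon)R .
\tag{6}
$$

It remains to remove the diagonal blocks. Put $J=\lceil\Lambda/\varepsilon\rceil$ and index the views by $(s,j)\in[q]\times[J]$. Set $A_{(s,j),(s',j')}=C_{ss'}/J^2$ when $j\ne j'$, and zero otherwise. With $\bar Q_s=J^{-1}\sum_jQ_{s,j}$, which is a contraction,

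$$
f_A(Q)=g(\bar Q)-J^{-2}\sum_j g(Q_{1,j},\dots,Q_{q,j}).
\tag{7}
$$

Relations (6) and (7) yield the following statement.

**Lemma 3.1.** *The matrix $A$ describes $qJ$ views of dimension $R$. If the test system is solvable, then $\operatorname{OPT}(A)\ge(1-\varepsilon)R$. If it is $\varepsilon$-obstructed, then $\operatorname{OPT}(A)\le(1/4+4\varepsilon)R$.*

The number of views depends only on $q$ and $\varepsilon$. We therefore need to encode an NP-hard problem of any size in a bounded number of tests.

## 4 Approximation threshold for generalized CCA

As in [14], we start from Label Cover and separate consistent labelings from spread-out solutions by a central limit argument. The main additional difficulty is to keep the number of tests bounded.

### 4.1 Three ingredients

A Label Cover instance has left and right vertex sets $[m]$, permutations $\sigma_1,\dots,\sigma_D$ of $[m]$, and maps $\pi_{c,v}:[k]\to[k]$. Edge $(c,v)$ joins the left vertex $\sigma_c(v)$ to the right vertex $v$. It is satisfied by a left label $\ell$ and a right label $i$ if $\pi_{c,v}(\ell)=i$. The *value* is the largest fraction of edges that a labeling satisfies.

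**Lemma 4.1** ([18]–[20]). *For every $\delta>0$ there are constants $k,D$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.*

The usual statement gives a biregular graph of constant degrees. To obtain this form, replace each vertex by as many copies as its degree, and each edge by all edges between the copies. Choosing a random copy of each vertex shows that the value is unchanged. The new graph is regular, so it splits into perfect matchings.

The second ingredient imitates an independent random rotation at every vertex with a bounded list of matrices. Let $H=mh$, and partition $H\times H$ matrices into blocks $Y_{uv}$ of order $h$. Put

$$
\mathcal D(Y)=\bigoplus_{v\in[m]}\frac{\operatorname{Tr}Y_{vv}}{h}\,\mathbf I_h .
$$

A *$\beta$-mixer* is a list of block-diagonal signed permutation matrices, with $h\ge\max(m,1/\beta)$, such that a uniformly chosen member $V$ has the same law as $-V$ and

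$$
\|\mathbb E\,VYV^T-\mathcal D(Y)\|_F\le\beta\|Y\|_F,\qquad
\|\mathbb E\,VYV\|_F\le\beta\|Y\|_F\qquad\text{for all }Y.
\tag{8}
$$

**Lemma 4.2.** *For fixed $\beta\in(0,1)$, a $\beta$-mixer whose length depends only on $\beta$ can be constructed deterministically in time polynomial in $m$.*

The third ingredient supplies the constant $1/4$.

**Lemma 4.3.** *For every $\varepsilon>0$ there is $\gamma\in(0,1)$ with the following property. Let $V_{xi}$, for $x\in[t]$ and $i\in[k]$, be independent uniform members of a $\beta$-mixer with $\beta\le\gamma/k$. Let $R=tH$, fix matrices $B_{xi}\in\mathbb R^{H\times R}$, and let $S$ be the $R\times R$ matrix with block rows $\sum_iV_{xi}B_{xi}$. Suppose that $\|S\|\le1$ for every outcome and that $\sum_{x,i}\|B_{xi}\|_4^4\le\gamma R$. Then*

$$
\sum_{x,i}\|B_{xi}\|_F^2\le(1/4+\varepsilon)R .
$$

Lemmas 4.2 and 4.3 are proved in Appendices A and B. It is essential that $\gamma$ depends on $\varepsilon$ alone.

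### 4.2 The tests

Given $\varepsilon$, choose the constants in the following order. Take $\gamma$ from Lemma 4.3, put $\delta=\varepsilon\gamma/6$, and take $k,D$ from Lemma 4.1. Let $t\ge k/\delta$ be a power of four. Finally choose $\beta\le\min(\gamma/k,\sqrt{\delta/k^3})$.

Fix a $\beta$-mixer and put $R=tH$. Let $\Omega$ be an orthogonal Hadamard matrix of order $t$, with entries $\pm t^{-1/2}$. The constraints are encoded in the matrices

$$
\Pi^c_{i\ell}=\sum_{v:\ \pi_{c,v}(\ell)=i}e_ve_{\sigma_c(v)}^T\otimes\mathbf I_h .
$$

The sum $\Pi^c=\sum_i\Pi^c_{i\ell}$ is a permutation matrix independent of $\ell$, and $\sum_i(\Pi^c_{i\ell})^T\Pi^c_{i\ell}=\mathbf I$.

Partition $T\in\mathbb R^{kR\times R}$ into blocks $T_{j\ell}\in\mathbb R^{H\times R}$, with $j\in[t]$ and $\ell\in[k]$. A test is drawn in two stages, with all choices independent and uniform. The first stage draws $c_j\in[D]$ and mixer members $V'_{j\ell}$. The second draws mixer members $V_{xi}$. The test $W$ is defined by

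$$
C_{ji}=\sum_\ell\Pi^{c_j}_{i\ell}V'_{j\ell}T_{j\ell},\qquad
B_{xi}=\sum_j\Omega_{xj}C_{ji},\qquad
(WT)_x=\sum_iV_{xi}B_{xi},
\tag{9}
$$

where $(WT)_x$ is the $x$-th block row.

List all outcomes as $W_1,\dots,W_q$. Their number depends only on $\varepsilon$. Since mixer members are orthogonal and have mean zero,

$$
\mathbb E\|WT\|_F^2=\mathbb E\sum_{x,i}\|B_{xi}\|_F^2=\mathbb E\sum_{j,i}\|C_{ji}\|_F^2=\|T\|_F^2 .
\tag{10}
$$

Thus (4) holds.

### 4.3 Value one makes the system solvable

Fix a labeling that satisfies every edge. Let $E_\ell$ project onto the blocks of the left vertices labeled $\ell$, and let $E'_i$ project onto the blocks of the right vertices labeled $i$. These projections commute with the mixer, and $\Pi^c_{i\ell}E_\ell=E'_i\Pi^cE_\ell$. For $T_{j\ell}=e_j^T\otimes E_\ell$, formula (9) gives

$$
WT=\Big(\bigoplus_x\sum_iV_{xi}E'_i\Big)\,(\Omega\otimes\mathbf I_H)\,\Big(\bigoplus_j\Pi^{c_j}\sum_\ell V'_{j\ell}E_\ell\Big).
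$$

All three factors are orthogonal.

### 4.4 Small value makes the system obstructed

Suppose that the value is at most $\delta$ and that every $W_sT$ is a contraction. We first record two consequences:

$$
\sum_{x,i}B_{xi}^TB_{xi}\preceq\mathbf I\ \text{ for every first-stage outcome},\qquad
\sum_\ell T_{j\ell}T_{j\ell}^T\preceq\mathbf I\ \text{ for every }j.
\tag{11}
$$

The first follows by averaging $(WT)^TWT$ over the second stage. For the second, fix a mixer member $V_*$ and take a test with all $V_{xi}=V_*$ and $V'_{j\ell}=\zeta_\ell V_*$, where $\zeta_\ell=\pm1$. Up to an orthogonal left factor, $WT$ then has block rows $\sum_\ell\zeta_\ell T_{j\ell}$. Each block row is a contraction, and averaging its Gram matrix over $\zeta$ proves the claim.

We next check the fourth-moment hypothesis of Lemma 4.3. For fixed $i$, the matrices $C_{ji}$ are independent and symmetrically distributed. Expanding $\operatorname{Tr}[(B_{xi}B_{xi}^T)^2]$ gives a sum over four indices $j$, and only paired indices survive the expectation. With $M_i=t^{-1}\sum_j\mathbb E\,C_{ji}C_{ji}^T$, we obtain

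$$
\mathbb E\|B_{xi}\|_4^4
\le\|M_i\|_F^2+\frac{2}{t^2}\,\mathbb E\sum_{j,j'}\|C_{ji}C_{j'i}^T\|_F^2
\le\|M_i\|_F^2+\frac{2R}{t^2}.
\tag{12}
$$

The last step holds because, by (11), the $R\times R$ matrix with block rows $C_{1i},\dots,C_{ti}$ is a contraction.

Put $P_\ell=t^{-1}\sum_jT_{j\ell}T_{j\ell}^T$ and $w_u(\ell)=h^{-1}\operatorname{Tr}[(P_\ell)_{uu}]$. By (11), $\sum_\ell w_u(\ell)\le1$ and $\|P_\ell\|_F\le\sqrt H$. Moreover,

$$
M_i=\frac1D\sum_{c,\ell}\Pi^c_{i\ell}\,\big(\mathbb E\,VP_\ell V^T\big)\,(\Pi^c_{i\ell})^T .
$$

By (8), this matrix is within Frobenius distance $k\beta\sqrt H$ of $\bigoplus_vp_v(i)\mathbf I_h$, where

$$
p_v(i)=\frac1D\sum_c\ \sum_{\ell:\ \pi_{c,v}(\ell)=i}w_{\sigma_c(v)}(\ell).
$$

Label each left vertex $u$ at random according to $w_u$, and each right vertex $v$ independently according to $p_v$. Assign any unused probability arbitrarily. The expected fraction of satisfied edges is at least $m^{-1}\sum_{v,i}p_v(i)^2$, so this number is at most $\delta$. Consequently $\sum_i\|M_i\|_F^2\le2\delta H+2k^3\beta^2H$. Summing (12) over $x$ and $i$ gives

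$$
\mathbb E\sum_{x,i}\|B_{xi}\|_4^4\le\big(2\delta+2k^3\beta^2+2k/t\big)R\le\varepsilon\gamma R .
$$

By Markov's inequality, Lemma 4.3 applies to all but a fraction $\varepsilon$ of the first-stage outcomes. On the remaining outcomes, (11) gives $\sum_{x,i}\|B_{xi}\|_F^2\le R$. It now follows from (10) that $\|T\|_F^2\le(1/4+2\varepsilon)R$. The system is therefore $2\varepsilon$-obstructed.

### 4.5 The resulting views

Each test has a bounded number of nonzero entries in every row and column. These entries are bounded integer multiples of the rational number $t^{-1/2}$. The matrix $A$ in Lemma 3.1 thus has bounded absolute row sums and a bounded common denominator, where all bounds depend only on $\varepsilon$. Property 2 realizes a constant multiple of $A$ by data.

Further views can be added on new entities, orthogonal to all the others, without changing the optimum. Since $\varepsilon$ was arbitrary, we have proved the following result.

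**Theorem 4.4.** *For every $\varepsilon\in(0,3/4)$ there are $N_0$ and $c>0$ such that, for every fixed $N\ge N_0$, it is NP-hard to distinguish $N$-view instances of (1) with*

$$
\operatorname{OPT}\ge cR\qquad\text{from those with}\qquad\operatorname{OPT}\le(1/4+\varepsilon)\,cR .
$$

*This holds for views with $R$ columns, $I=O(R)$ rows, and entries in $\{0,\pm1\}$.*

## 5 Generalized CCA with three views

We now compress these instances into three views. For a symmetric matrix $\Gamma$ and an orthogonal projection $P$, put $\operatorname{cut}_\Gamma(P)=\|(\mathbf I-P)\Gamma P\|_F^2$. In terms of $Z=2P-\mathbf I$,

$$
\operatorname{cut}_\Gamma(P)
=\tfrac14\operatorname{Tr}\Gamma^2-\tfrac14\operatorname{Tr}(Z\Gamma Z\Gamma)
=\tfrac12\operatorname{Tr}\Gamma^2-\tfrac18\|Z\Gamma+\Gamma Z\|_F^2 .
\tag{13}
$$

This quantity governs GCCA when three views nearly coincide.

**Lemma 5.1.** *Let $\Gamma_1,\Gamma_2,\Gamma_3$ be symmetric, with sum zero and norms at most $b$. Put $\hat A_{nn'}=\mathbf I+\eta(\Gamma_n+\Gamma_{n'})$ for $n\ne n'$, where $0<\eta b\le1/10$. With $d$ components,*

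$$
\operatorname{OPT}(\hat A)=6d+\frac{\eta^2}{3}\max_{\operatorname{rank}P=d}\ \sum_{n=1}^3\operatorname{cut}_{\Gamma_n}(P)+O(\eta^3b^3d),
$$

*where the implied constant is absolute.*

*Proof.* Rescale so that $b=1$. Let $Q$ be feasible and let $G$ be any matrix with $d$ orthonormal columns. Put

$$
P=GG^T,\qquad F_n=(\mathbf I-P)\Gamma_nG,\qquad
\Delta_n=Q_n-G,\qquad Y_n=Q_n-\tfrac13\sum_{n'}Q_{n'} .
$$

Then $\sum_nF_n=0$ and $\|F_n\|_F^2=\operatorname{cut}_{\Gamma_n}(P)\le d$.

The identity blocks contribute $6d-3\sum_n\|Y_n\|_F^2$ to the objective. The coefficient of $\eta$ is $2\sum_n\langle\Delta_n,\Gamma_nG\rangle$, up to an error of at most $4\sum_n\|\Delta_n\|_F^2$. Since $G^T\Delta_n+\Delta_n^TG=-\Delta_n^T\Delta_n$, we have $|\langle\Delta_n,P\Gamma_nG\rangle|\le\frac12\|\Delta_n\|_F^2$. Hence

$$
\Big|f_{\hat A}(Q)-6d+3\sum_n\|Y_n\|_F^2-2\eta\sum_n\langle Y_n,F_n\rangle\Big|
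\le5\eta\sum_n\|\Delta_n\|_F^2 .
\tag{14}
$$

For the upper bound, take $G=Q_1$, so that $\sum_n\|\Delta_n\|_F^2\le3\sum_n\|Y_n\|_F^2$. Completing the square gives

$$
f_{\hat A}(Q)\le6d+\frac{\eta^2}{3-15\eta}\sum_n\|F_n\|_F^2 .
$$

For the lower bound, start from a maximizing $P=GG^T$ and take the feasible blocks

$$
Q_n=\big(G+\tfrac\eta3F_n\big)\big(\mathbf I+\tfrac{\eta^2}{9}F_n^TF_n\big)^{-1/2}.
$$

Both $\Delta_n$ and $Y_n$ are within Frobenius distance $O(\eta^2\sqrt d)$ of $\eta F_n/3$. Substitution in (14) completes the proof. ∎

Take the instances of Theorem 4.4 with $\varepsilon=1/4$ and a fixed $N$. Their whitened matrix satisfies $\|A\|\le1$, and either $\operatorname{OPT}(A)\ge cR$ or $\operatorname{OPT}(A)\le cR/2$.

Put $d=NR$ and $L=\operatorname{diag}(1,\dots,N)\otimes\mathbf I_R$. On $\mathbb R^{2d}$, define

$$
\Phi=\operatorname{diag}(L,-L),\qquad
\Psi=\operatorname{diag}(A,\,-\mathbf 1\mathbf 1^T\otimes\mathbf I_R),
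$$

so that $\|\Psi\|\le N$. For an integer $\lambda$, set $\Gamma_1=\Psi+\lambda\Phi$, $\Gamma_2=\Psi-\lambda\Phi$ and $\Gamma_3=-2\Psi$. By (13),

$$
\sum_n\operatorname{cut}_{\Gamma_n}(P)
=c_0-\frac{\lambda^2}{4}\|Z\Phi+\Phi Z\|_F^2-\frac32\operatorname{Tr}(Z\Psi Z\Psi),
\tag{15}
$$

where $c_0=\lambda^2\operatorname{Tr}\Phi^2+\frac32\operatorname{Tr}\Psi^2$ is explicit.

Let $Z_0$ keep only the entries of $Z$ that connect opposite eigenvalues of $\Phi$. Then

$$
Z_0=\begin{pmatrix}0&\bigoplus_nQ_n\\ \bigoplus_nQ_n^T&0\end{pmatrix},\qquad
\operatorname{Tr}(Z_0\Psi Z_0\Psi)=-2f_A(Q).
$$

The $Q_n$ are submatrices of $Z$ and hence contractions. Write $e=\|Z-Z_0\|_F$. The eigenvalues of $\Phi$ are integers, so $\|Z\Phi+\Phi Z\|_F\ge e$. Replacing $Z$ by $Z_0$ changes the last trace in (15) by at most $2N^2\sqrt{2d}\,e$. Thus, by Property 1, (15) is at most

$$
c_0+3\operatorname{OPT}(A)+3N^2\sqrt{2d}\,e-\lambda^2e^2/4 .
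$$

Conversely, any orthogonal $Q_1,\dots,Q_N$ define a projection $(\mathbf I+Z_0)/2$ of rank $d$. Therefore

$$
0\le\max_{\operatorname{rank}P=d}\sum_n\operatorname{cut}_{\Gamma_n}(P)-c_0-3\operatorname{OPT}(A)\le18N^4d/\lambda^2 .
$$

Choose a constant $\lambda$ that makes the right side at most $cR/2$. The two cases are then separated by at least $cR$ in the maximum cut. By Lemma 5.1, for every sufficiently small constant $\eta$ they are separated by at least $\eta^2cR/4$ in $\operatorname{OPT}(\hat A)$. This is a constant multiple of the new number of components $d$.

To realize $\hat A$, let $a$ be a constant common denominator of the entries of the $\Gamma_n$. Apply Property 2, with a constant $\kappa$, to the off-diagonal blocks $a(\Gamma_n+\Gamma_{n'})$. Then append $\omega$ copies of the rows $[\mathbf I,\mathbf I,\mathbf I]$. The whitened matrix becomes $\frac{\omega}{\omega+\kappa}\hat A$ with $\eta=a/\omega$. All canonical correlations are at least $(\omega-\kappa)/(\omega+\kappa)$. Taking $\omega$ to be a large constant proves the next theorem.

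**Theorem 5.2.** *For every $\rho<1$ there is $c'>0$ such that estimating the optimum of three-view SUMCOR with $R$ components to within $c'R$ is NP-hard, even when every canonical correlation between every two views exceeds $\rho$. Consequently, unless P = NP, neither (1) nor (2) has a polynomial-time approximation scheme for any fixed $N\ge3$.*

The last assertion follows by adding orthogonal views, since both optimal values are $O(R)$.

## 6 Further Discussion and Insights

Theorem 5.2 shows that the step from two views to three changes the complexity of the problem. It also shows that closeness to the noiseless model of [5] does not by itself make SUMCOR tractable. The hard three-view instances have twice as many nearly common directions as the number requested, and the difficulty lies in choosing among them.

Subspace intersection still gives a useful guarantee for the residual. The argument is elementary, and we do not claim it as new. Put $U=[U_1,\dots,U_N]$, let $M$ hold its $R$ leading left singular vectors, and set $\theta=\|U^TM\|_F^2/(NR)\le1$. By Ky Fan's maximum principle, every feasible point has

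$$
\mathcal E=N^2R-\|UQ\|_F^2\ge N^2R(1-\theta).
$$

Now take $Q_n$ to be a polar factor of $U_n^TM$. Then $\sqrt R\,\|UQ\|_F\ge\sum_n\|U_n^TM\|_1\ge NR\theta$, so $\mathcal E\le N^2R(1-\theta^2)$. This is at most twice the minimum residual. By Theorem 5.2, the factor two cannot be brought arbitrarily close to one unless P = NP.

Our lower bounds concern the worst case, and they are compatible with recovery guarantees under signal models such as [9]. The constant $N_0$ is very large and $c'$ is very small. We do not determine the best ratio for an individual value of $N\geq 3$.

## 7 Algorithmic framework

We now give the algorithm that matches Theorem 4.4. It uses a form of the relaxation in [9] and rounding in the style of [10]–[12]. Assume $A\ne0$, since otherwise every feasible point is optimal.

**step 1:** Solve the semidefinite program

$$
s=\max\{\langle A,Y\rangle:\ Y\succeq0,\ \ Y_{nn}\preceq\mathbf I,\ \ \operatorname{Tr}Y_{nn}\le R\ \text{ for all }n\}.
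$$

Every feasible point of (3) gives a feasible $Y=QQ^T$, so $s\ge\operatorname{OPT}(A)$.

**step 2:** Draw a matrix $G$ with $R$ independent $\mathcal N(0,Y/R)$ columns. Split it into blocks $G_n$, and put $\xi=\max_n\|G_n\|$.

**step 3:** Apply the sweep of Property 1 to $G/\xi$. Repeat steps 2 and 3, and keep the best result.

For the analysis, recall that a standard Gaussian matrix $Z$ with $R$ columns and a fixed matrix $L$ satisfy [21, Props. 10.1 and 10.3]

$$
\Pr\big\{\|LZ\|>\|L\|_F+(\sqrt R+u)\|L\|\big\}\le e^{-u^2/2},\qquad u\ge0 .
\tag{16}
$$

Taking $L=(Y_{nn}/R)^{1/2}$ gives $\Pr\{\xi>2+u\}\le Ne^{-Ru^2/2}$. Integration yields $\mathbb E(\xi-2)_+^2\le2\ln(eN)/R$, and therefore

$$
\mathbb E\xi^2\le\mu:=\Big(2+\sqrt{2\ln(eN)/R}\Big)^2,\qquad
\mathbb E\xi^4=O(\ln^2(eN)).
$$

We also have $\mathbb Ef_A(G)=s$ and, by Property 1, $f_A(G)\le s\xi^2$. Let $\mathcal G$ be the event that $f_A(G/\xi)\ge(1-\varepsilon)s/\mu$. Splitting the expectation according to $\mathcal G$ gives

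$$
s\le(1-\varepsilon)s+s\sqrt{\Pr(\mathcal G)\,\mathbb E\xi^4}.
$$

Hence $\Pr(\mathcal G)\ge\varepsilon^2/\mathbb E\xi^4$, and $O(\varepsilon^{-2}\ln^2(eN))$ repetitions suffice.

Polynomially many bits of precision are enough throughout. Indeed, Property 1 gives $\operatorname{OPT}(A)\ge2\max_{n,n'}\|A_{nn'}\|$, which for rational input is at least $2^{-\mathrm{poly}(\text{input size})}$. As usual, the output is a feasible point specified to the requested precision.

**Theorem 7.1.** *For arbitrary $N$ and $R$, the algorithm runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $2/3$, it returns a point of value at least*

$$
\frac{(1-\varepsilon)\operatorname{OPT}}{\big(2+\sqrt{2\ln(eN)/R}\,\big)^2}.
$$

For fixed $N$ and $\varepsilon$, this gives the ratio $1/4-\varepsilon$ unless $R$ is below a constant. In that case (1) has a bounded number of quadratic constraints. After discarding dependent columns from each view, we may add the redundant, strictly convex constraint $\sum_n\|X^{(n)}Q^{(n)}\|_F^2\le NR$.

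By [8], a rational quadratic program with a fixed number of constraints, one of them strictly convex, can be solved to additive error $\zeta$ in objective and constraints in time polynomial in its size and $\log(1/\zeta)$. Rescaling the resulting blocks to contractions and applying Property 1 handles the remaining case. Together with Theorem 4.4, this proves the main result.

**Theorem 7.2.** *Let $0<\varepsilon<1/4$. For every fixed number of views, SUMCOR has a randomized polynomial-time $(1/4-\varepsilon)$-approximation algorithm. For every sufficiently large fixed number of views, $(1/4+\varepsilon)$-approximation is NP-hard.*

## 8 Conclusion

We studied the sum-of-correlations criterion with a fixed number of views. Two views admit an exact solution, whereas three views admit no polynomial-time approximation scheme unless P = NP. Unless NP ⊆ BPP, the best efficiently attainable fraction of the optimal correlation tends to exactly $1/4$ as the fixed number of views increases.

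## Appendix A: Proof of Lemma 4.2

We use the standard passage from expanding groups to averages of matrix conjugations; see [22]. Property (T) of $\mathrm{SL}_3(\mathbb Z)$ [23] has the following consequence. For every $\beta>0$ there is a length for which the lazy random walk on the elementary matrices and their inverses has, in every unitary representation, an averaging operator within norm $\beta/4$ of the projection onto the invariant vectors.

Choose the least prime $p$ with $h_0=p^2+p+1\ge16m/\beta$. The group acts doubly transitively on the $h_0$ points of the projective plane over $\mathbb F_p$. Let $O_1,O_2$ be the permutation matrices of two independent such walks. The map $Y\mapsto\mathbb E\,O_1YO_1^T$ is then within $\beta/4$ of the projection $\mathcal P$ onto the span of $\mathbf I$ and $\mathbf 1\mathbf 1^T-\mathbf I$.

Take $m$ distinct nonconstant rows of a Sylvester Hadamard matrix of order at most $2m$. Extend them periodically to sign vectors $\chi_1,\dots,\chi_m$ of length $h_0$. Then $|\mathbf 1^T\chi_u|\le2m$, and $|\chi_u^T\chi_v|\le2m$ for $u\ne v$. Define

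$$
V_0=\bigoplus_{v\in[m]}O_1\operatorname{diag}(\chi_v)O_2 .
$$

On block $(u,v)$, the map $Y\mapsto\mathbb E\,V_0YV_0^T$ is within $\beta/2$ of $\mathcal P\mathcal M_{uv}\mathcal P$, where $\mathcal M_{uv}(Y)=\operatorname{diag}(\chi_u)Y\operatorname{diag}(\chi_v)$. The map $\mathcal P\mathcal M_{uv}\mathcal P$ multiplies $\mathbf I$ and $\mathbf 1\mathbf 1^T-\mathbf I$, respectively, by

$$
\frac{\chi_u^T\chi_v}{h_0}\qquad\text{and}\qquad
\frac{(\mathbf 1^T\chi_u)(\mathbf 1^T\chi_v)-\chi_u^T\chi_v}{h_0(h_0-1)} .
$$

The first number is one when $u=v$. All the other multipliers have absolute value at most $\beta/2$. Hence $V_0$ satisfies the first inequality in (8).

Finally let $O$ be an independent uniform signed permutation matrix of order $r=\lceil1/\beta\rceil$. It has the same law as $-O$, and

$$
\mathbb E\,OYO^T=(\operatorname{Tr}Y)\mathbf I/r,\qquad \mathbb E\,OYO=Y^T/r .
$$

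For $V=V_0\otimes O$, each averaging map in (8) is the tensor product of the corresponding maps for $V_0$ and $O$. Both inequalities follow, with $h=h_0r$. The number of outcomes depends only on $\beta$. ∎

## Appendix B: Proof of Lemma 4.3

For an $R\times R$ matrix $S$, write $\widetilde S=\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$. Put $\tau=\operatorname{Tr}/(2R)$ and $\iota=\sqrt{-1}$.

We first treat Gaussian matrices. The test vector below is of Alon–Boppana type [24], and estimate (17) is in the spirit of the intrinsic freeness principle of [25].

**Lemma B.1.** *For every $\varepsilon>0$ there are $\nu>0$ and a smooth function $\phi$, compactly supported in $(1,\infty)$, with the following property. Let the $R\times R$ matrix $G$ have independent centered Gaussian rows whose covariances $\Sigma_x$ satisfy*

$$
\operatorname{Tr}\Sigma_x\le1,\qquad \sum_x\Sigma_x\preceq\mathbf I,\qquad \|\Sigma_x\|\le\nu,\qquad
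\theta:=\frac1R\sum_x\operatorname{Tr}\Sigma_x\ge\frac14+\varepsilon .
$$

*Then $\mathbb E\,\tau\phi(\widetilde G)\ge1$.*

*Proof.* Choose an even $L$ with $2L\sqrt{1/4+\varepsilon}\;2^{-1/(2L)}\ge L+2$, and put $\nu=4^{-L}/(2L^2)$.

Write $\Sigma_x=\sum_az_{xa}z_{xa}^T$. We may represent $\widetilde G=\sum_\alpha g_\alpha A_\alpha$, where $\alpha=(x,a)$, the $g_\alpha$ are independent standard Gaussians, and $A_\alpha=\widetilde{e_xz_{xa}^T}$.

Let $\mathcal Z$ be the set of matrices $Z=\operatorname{diag}(Z_1,Z_2)$ with $0\preceq Z\preceq\mathbf I$ and $Z_1$ diagonal. The map $\mathcal K(Z)=\sum_\alpha A_\alpha ZA_\alpha$ is self-adjoint for the trace inner product. It satisfies $\mathcal K(\mathbf I)\preceq\mathbf I$ and $\tau\mathcal K(\mathbf I)=\theta$, and it preserves $\mathcal Z$. Since $L$ is even, the spectral theorem and Jensen's inequality give $\tau\mathcal K^L(\mathbf I)\ge\theta^L$.

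We claim that, for $Z\in\mathcal Z$ and arbitrary vectors $u_\alpha=(u'_\alpha,u''_\alpha)\in\mathbb R^{2R}$,

$$
\Big|\sum_{\alpha,\alpha'}u_{\alpha'}^TA_\alpha ZA_{\alpha'}u_\alpha\Big|\le\nu\sum_\alpha\|u_\alpha\|^2 .
\tag{17}
$$

The upper blocks contribute $\sum_{x,y}w_{xy}^TZ_2w_{yx}$, where $w_{xy}=\sum_au'_{xa}(y)z_{xa}$. In absolute value this is at most $\sum_{x,y}\|w_{xy}\|^2\le\nu\sum_\alpha\|u'_\alpha\|^2$. The lower blocks contribute

$$
\sum_x(Z_1)_{xx}\sum_{a,b}(z_{xa}^Tu''_{xb})(z_{xb}^Tu''_{xa}).
$$

In absolute value this is at most $\sum_{x,a,b}(z_{xa}^Tu''_{xb})^2\le\nu\sum_\alpha\|u''_\alpha\|^2$. This proves (17).

For random matrices, write $(F,F')=\mathbb E\,\tau(F^TF')$. Let $\partial_\alpha$ denote differentiation in $g_\alpha$, with adjoint $\partial_\alpha^*=g_\alpha-\partial_\alpha$. Define

$$
F_0=\mathbf I,\qquad F_{p+1}=\sum_\alpha A_\alpha\partial_\alpha^*F_p,\qquad n_p=(F_p,F_p).
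$$

The entries of $F_p$ are combinations of Hermite polynomials of total degree $p$. Thus the $F_p$ are mutually orthogonal, and $\sum_\alpha(\partial_\alpha F_p,\partial_\alpha F_p)=pn_p$. The commutation rule $\partial_\alpha\partial_{\alpha'}^*=1_{\{\alpha=\alpha'\}}+\partial_{\alpha'}^*\partial_\alpha$ and (17), applied column by column, give

$$
\big|(F_{p+1},ZF_{p+1})-(F_p,\mathcal K(Z)F_p)\big|\le p\nu n_p,\qquad Z\in\mathcal Z .
\tag{18}
$$

Taking $Z=\mathbf I$ shows that $n_{p+1}\le(1+p\nu)n_p$. Hence $n_p\le2$ and $n_L\le2n_p$ for $p\le L$. Iterating (18) now gives

$$
n_L\ge\tau\mathcal K^L(\mathbf I)-\nu L^2\ge\theta^L/2 .
$$

In particular, $n_p\ge4^{-L-1}$ for all $p\le L$.

Put $F=\sum_{p=0}^LF_p/\sqrt{n_p}$, so that $(F,F)=L+1$. The matrix $\widetilde GF_p-F_{p+1}$ has Hermite degree $p-1$. The arithmetic-geometric mean inequality therefore gives

$$
(F,\widetilde GF)=2\sum_{p<L}\sqrt{n_{p+1}/n_p}\ \ge\ 2L\,n_L^{1/(2L)}\ \ge\ L+2 .
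$$

With $|Y|_r=(\mathbb E\|Y\|_r^r/(2R))^{1/r}$, Hölder's inequality yields

$$
1\le(F,(\widetilde G-\mathbf I)F)\le|(\widetilde G-\mathbf I)_+|_2\;|F|_4^2 .
\tag{19}
$$

It remains to bound $|F|_4$. The noncommutative Khintchine inequality [26] states that $\mathbb E\,\tau\widetilde G^{2r}\le(2r-1)!!\,\|\mathcal K(\mathbf I)\|^r$. Gaussian integration by parts shows that $F_p=\mathbb E_{G'}(\widetilde G+\iota\widetilde{G'})^p$, where $G'$ is an independent copy of $G$. Hence, for $p\ge1$,

$$
|F_p|_4\le(2|\widetilde G|_{4p})^p\le(4\sqrt p)^p .
$$

Thus $|F|_4$ is bounded in terms of $L$. By (19), $\mathbb E\,\tau(\widetilde G-\mathbf I)_+^2\ge c_1$ for a constant $c_1=c_1(\varepsilon)>0$.

The function $(y-1)_+^2-c_1(1+y^4)/8$ is negative outside a compact subset of $(1,\infty)$. It therefore has a smooth majorant $\phi_0$ compactly supported there. Since $\mathbb E\,\tau\widetilde G^4\le3$, we have $\mathbb E\,\tau\phi_0(\widetilde G)\ge c_1/2$. Take $\phi=2\phi_0/c_1$. ∎

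We now prove Lemma 4.3 by Lindeberg replacement [27]. Suppose that its hypotheses hold with some $\gamma\le\nu$, but its conclusion fails.

Replace each $V_{xi}$ by an independent block-diagonal matrix $\hat V_{xi}$ whose $m$ blocks have independent $\mathcal N(0,1/h)$ entries. This turns $S$ into a matrix $G$ with independent Gaussian rows. Let $B_{xiv}$ consist of the $h$ rows of $B_{xi}$ in block $v$. The $h$ rows of $G$ indexed by $(x,v)$ all have covariance

$$
h^{-1}\sum_iB_{xiv}^TB_{xiv}.
$$

The covariances of all rows sum to $\sum_{x,i}B_{xi}^TB_{xi}=\mathbb E\,S^TS\preceq\mathbf I$. Each occurs $h$ times, so its norm is at most $1/h\le\nu$. Its trace is the mean squared length of the corresponding rows of $S$, so it is at most one. Lemma B.1 gives

$$
\mathbb E\,\tau\phi(\widetilde G)\ge1,\qquad\text{whereas}\qquad\phi(\widetilde S)=0 .
\tag{20}
$$

Make the $tk$ replacements one at a time. For symmetric $Y,X$ and real $u$, Duhamel's formula and Hölder's inequality give

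$$
\operatorname{Tr}e^{\iota u(Y+X)}
=\operatorname{Tr}e^{\iota uY}+\iota u\operatorname{Tr}(Xe^{\iota uY})
-\frac{u^2}{2}\int_0^1\operatorname{Tr}\big(Xe^{\iota usY}Xe^{\iota u(1-s)Y}\big)\,ds
+O\big(|u|^3\|X\|_3^3\big).
$$

Apply this with $X$ equal to the summand being replaced and $Y$ equal to the sum of the others, and condition on $Y$. The linear terms have mean zero.

For $V=V_{xi}$, the quadratic integrand splits into four traces. By cyclicity and transposition, each has the form $\operatorname{Tr}(VZ_1V^TZ_2)$ or $\operatorname{Tr}(VZ_1VZ_2)$. Since $\|B_{xi}\|\le1$, the matrices $Z_1,Z_2$ are complex $H\times H$ contractions, and they do not depend on $V$. For the Gaussian replacement,

$$
\mathbb E\,\hat VZ\hat V^T=\mathcal D(Z),\qquad
\mathbb E\,\hat VZ\hat V=h^{-1}\bigoplus_vZ_{vv}^T .
$$

Inequalities (8) extend to complex matrices by separating real and imaginary parts. Each of the four expected traces therefore changes by at most $2\beta H$. Over all replacements, the quadratic terms contribute $O(k\beta Ru^2)=O(\gamma Ru^2)$.

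For the remainders, (16) and $m\le h$ show that $\mathbb E\|\hat V\|^3$ is bounded by an absolute constant. Moreover,

$$
\sum_{x,i}\|B_{xi}\|_3^3
\le\Big(\sum_{x,i}\|B_{xi}\|_F^2\Big)^{1/2}\Big(\sum_{x,i}\|B_{xi}\|_4^4\Big)^{1/2}\le\sqrt\gamma\,R .
$$

We conclude that, for an absolute constant $C$,

$$
\big|\mathbb E\,\tau e^{\iota u\widetilde S}-\mathbb E\,\tau e^{\iota u\widetilde G}\big|\le C\sqrt\gamma\,(u^2+|u|^3).
$$

The Fourier transform of $\phi$ decays rapidly. Fourier inversion thus bounds $|\mathbb E\,\tau\phi(\widetilde S)-\mathbb E\,\tau\phi(\widetilde G)|$ by $C_\phi\sqrt\gamma$, where $C_\phi$ depends only on $\varepsilon$. For sufficiently small $\gamma=\gamma(\varepsilon)$, this contradicts (20). ∎
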